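# LOO-PIT dependence in general Bayesian models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leave-one-out probability integral transform (LOO-PIT) values are dependent. Tesso and Vehtari (2026) described this dependence by an asymptotic expansion for regular parametric models. We describe it in finite samples, for any prior and any data model with densities. Under the joint law of parameter and data, the covariance of two LOO-PIT values equals *minus* an explicit variance, up to a remainder bounded by a conditional mutual information. In the Anderson–Darling norm, the LOO-PIT empirical process is close to the posterior mean of an exactly uniform empirical process. The mean squared error, averaged over sample sizes near $n$, is of order $\sqrt{d_n/n}$, where $d_n\lesssim n$ is an effective number of parameters. This gives asymptotically valid uniformity tests, at almost all sample sizes, for every model in which $d_n$ is finite. Examples show that the rate is optimal and that neither "almost all" nor "finite" can be dropped. For fixed designs we bound the spectrum of the correlation matrix with a sharp constant, and show that the critical complexity for smooth test statistics is $\sqrt n$.

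## 1 Introduction

A Bayesian model can be checked by predicting each observation from the others and recording its quantile in the predictive distribution (Gelfand et al., 1992). The resulting LOO-PIT values are compared with the uniform distribution, usually through their empirical cumulative distribution function (ECDF). Standard tests and bands, such as those of Säilynoja et al. (2022), treat the values as independent. They are not, and the effect can be large: in the simulations of Tesso and Vehtari (2026) and Bonici et al. (2026), a nominal 5% Kolmogorov–Smirnov test rejected a correct model at most 0.2% of the time.

Tesso and Vehtari (2026, Section 3) studied the dependence for a smooth, identifiable model of fixed dimension $p$ with true parameter $\theta_0$. Using the Bernstein–von Mises theorem, and conditioning on the ideal PIT values, they obtained the covariance

$$
\frac1n f_i^\top\mathcal I^{-1}(\theta_0)f_j+O(n^{-3/2}),\qquad f_i=\nabla_\theta F(y_i\mid x_i,\theta_0), \tag{1}
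$$

where $\mathcal I$ is the Fisher information. They concluded that the dependence has rank $p$. For complex models they argued that $p$ should be replaced by the estimated effective number of parameters $\hat p_{\rm loo}$, and that the dependence is negligible when $\hat p_{\rm loo}/n$ is small.

Two questions remain. The expansion does not apply to singular, nonparametric or growing models. It also does not give the unconditional covariance, which is what determines the size of a test. We address both, with the following contributions.

1. We give the unconditional covariance for every model and sample size, with a remainder of optimal order (Theorem 1). Its leading term is nonpositive, and in regular models it has the opposite sign to the average of (1).
2. We identify the whole LOO-PIT empirical process with a posterior mean, at the optimal rate and without smoothness, identifiability or dimension assumptions (Theorem 2).
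3. We prove a version of the low-rank statement for arbitrary designs, with the best constant (Theorem 3).
4. We derive tests that are valid for these models (Corollary 2). We also construct a correct model with $\hat p_{\rm loo}/n\to0$ that standard tests reject with probability tending to one along a subsequence (Theorem 4).

Section 2 fixes notation and Section 3 states the dependence results. Section 4 applies them to testing, Section 5 discusses earlier work, Section 6 gives examples and Section 7 concludes. Proofs are in Appendix A.

## 2 Pointwise predictive checks

### 2.1 Model and PIT values

Let $\theta\sim\pi$, and let $X_1,X_2,\dots$ be i.i.d. covariates independent of $\theta$, all in standard Borel spaces. Given these, the responses $Y_i$ are independent with Lebesgue densities $p(y\mid X_i,\theta)$. Integer responses are covered by adding independent uniform noise, which gives the randomized PIT of Czado et al. (2009). Unless stated otherwise, probabilities refer to the joint law of $\theta$ and the data. This is the null hypothesis that both prior and data model are correct.

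Write $Z_i=(X_i,Y_i)$ and $\mathcal D_n=(Z_1,\dots,Z_n)$. Let $\mathcal D_{-i}$ omit $Z_i$, and let $\mathcal D_{-12}$ omit $Z_1$ and $Z_2$. Posterior predictive densities and CDFs are written $p(\cdot\mid x,\mathcal D)$ and $F(\cdot\mid x,\mathcal D)$. The LOO-PIT, the ideal PIT and, for $i=1,2$, the leave-two-out PIT are

$$
U_i=F(Y_i\mid X_i,\mathcal D_{-i}),\qquad V_i=F(Y_i\mid X_i,\theta),\qquad W_i=F(Y_i\mid X_i,\mathcal D_{-12}).
$$

All three are exactly uniform. Both $U_i$ and $V_i$ are independent of $(X_i,\mathcal D_{-i})$, and the $V_i$ are i.i.d.

### 2.2 Effective number of parameters

Define

$$
\begin{aligned}
I_n&=\mathbb E\,\mathrm{KL}\{p(\cdot\mid X_1,\theta)\,\|\,p(\cdot\mid X_1,\mathcal D_{-1})\},\qquad d_n=nI_n,\\
J_n&=\mathbb E\,\mathrm{KL}\{p(\cdot\mid X_1,\mathcal D_{-1})\,\|\,p(\cdot\mid X_1,\mathcal D_{-12})\}.
\end{aligned}
$$

Thus $I_n$ is the conditional information that one observation carries about $\theta$, and $J_n$ is the conditional mutual information of two observations given the rest. The exact form of the diagnostic of Vehtari et al. (2017) is

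$$
\hat p_{\rm loo}=\sum_i\hat p_i,\qquad \hat p_i=\log\frac{p(Y_i\mid X_i,\mathcal D_n)}{p(Y_i\mid X_i,\mathcal D_{-i})}.
$$

Appendix A.1 shows that

$$
d_n\le\mathbb E\hat p_{\rm loo},\qquad I_{n-1}=I_n+J_n,\qquad I_n\downarrow0\ \text{ if some }I_n\text{ is finite}. \tag{2}
$$

We say that the model has *finite complexity* if some $I_n$ is finite. It suffices that $\mathbb E\hat p_{\rm loo}<\infty$ at one sample size.

### 2.3 Empirical processes

Let $\lambda(dt)=dt/\{t(1-t)\}$ on $(0,1)$ and $H=L^2(\lambda)$. Let $e(u)\in H$ be the function $t\mapsto\mathbb I(u\le t)-t$, so that $\mathbb E\|e(V_1)\|^2=1$. Put

$$
\mathbb U_n=\frac1{\sqrt n}\sum_ie(U_i),\qquad \mathbb V_n=\frac1{\sqrt n}\sum_ie(V_i),\qquad \mathbb M_n=\mathbb E[\mathbb V_n\mid\mathcal D_n].
$$

Then $\|\mathbb U_n\|^2$ is the Anderson–Darling statistic of the LOO-PIT values. For a function $g$ with $\int_0^1g=0$, write $\mathbb U_n[g]=n^{-1/2}\sum_ig(U_i)$, and define $\mathbb V_n[g]$ and $\mathbb M_n[g]$ in the same way. All test functions $g$ below have mean zero.

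## 3 Dependence and limiting behaviour of LOO-PIT values

Given the rest of the data, two observations are positively dependent because they share $\theta$. Our first result says that the LOO-PIT reverses this dependence.

**Theorem 1.** *Let $n\ge2$ and $J_n<\infty$.*

*(a) If $g$ is $L$-Lipschitz, then*

$$
\mathrm{Cov}\{g(U_1),g(U_2)\}=-\mathbb E\big(\mathbb E[g(W_1)\mid\theta,\mathcal D_{-12}]^2\big)+R,\qquad |R|\le\tfrac12L^2J_n .
$$

*(b) With $q(t)=\Pr(W_1\le t\mid\theta,\mathcal D_{-12})-t$,*

$$
\int\big|\Pr(U_1\le t,U_2\le t)-t^2+\mathbb Eq(t)^2\big|\,\lambda(dt)\le68J_n .
$$

*In particular, $\mathbb E\|\mathbb U_n\|^2\le1+68(n-1)J_n$.*

By (2), the average of $J_n$ over $N<n\le2N$ is at most $d_N/N^2$. For bounded complexity the remainder is therefore $O(n^{-2})$ on average. Even when $d_n$ is proportional to $n$, the ECDF fluctuates on the scale $n^{-1/2}$ for most $n$.

Our main result describes the whole process.

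**Theorem 2.** *There is a universal constant $C$ such that, for every model and every $N\ge1$ with $I_N<\infty$,*

$$
\frac1N\sum_{n=N+1}^{2N}\mathbb E\|\mathbb U_n-\mathbb M_n\|^2\le C\left(\sqrt{\frac{d_N}N}+\frac{d_N}N\right). \tag{3}
$$

*For $L$-Lipschitz $g$, the same average of $\mathbb E(\mathbb U_n[g]-\mathbb M_n[g])^2$ is at most $\frac92L^2d_N/N$.*

*Consequently, every model of finite complexity has a set $\mathcal N$ of sample sizes, of density one, along which $\mathbb E\|\mathbb U_n-\mathbb M_n\|^2\to0$. One can take $\mathcal N$ to contain all large $n$ if $d_n$ has a finite limit, or if $d_n$ is eventually nondecreasing and $o(\sqrt n)$.*

Note that $\mathbb M_n$ is a posterior average of ECDFs, and not the ECDF of the posterior averages of the PIT values. It can be computed from the full posterior alone.

**Corollary 1.** *Assume finite complexity. Along $\mathcal N$, for every Lipschitz $g$,*

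$$
n\,\mathrm{Cov}\{g(U_1),g(U_2)\}=-\mathbb E\,\mathrm{Var}(\mathbb V_n[g]\mid\mathcal D_n)+o(1). \tag{4}
$$

*Suppose also that $\theta\in\mathbb R^p$, and that the following hold under $\pi$-almost every $\theta_0$:*

- *$F(y\mid x,\theta)$ is continuously differentiable in $\theta$ near $\theta_0$, with gradient dominated there by an integrable function of $(x,y)$;*
- *some estimator satisfies $\sqrt n(\hat\theta_n-\theta_0)\Rightarrow N(0,\mathcal I^{-1}(\theta_0))$, and the posterior of $\sqrt n(\theta-\hat\theta_n)$ converges to the same law in total variation, in probability.*

*Then, with $\bar f(\theta)=\mathbb E_\theta\nabla_\theta F(Y_1\mid X_1,\theta)$, along $\mathcal N$,*

$$
n\,\mathrm{Cov}(U_1,U_2)\to-\int\bar f(\theta)^\top\mathcal I^{-1}(\theta)\bar f(\theta)\,\pi(d\theta). \tag{5}
$$

Averaging the leading term of (1) over the data and the prior gives (5) with a plus sign. The two formulas are compatible because (1) holds the two ideal PIT values fixed. The negative sign in (4) and (5) is what reduces the variability of the ECDF.

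### 3.1 Complexity controls the dependence in any design

In this subsection the covariates $x_i$ are arbitrary and fixed. This allows any hierarchical model with conditionally independent observations. Put

$$
d=\sum_i\mathbb E\,\mathrm{KL}\{p(\cdot\mid x_i,\theta)\,\|\,p(\cdot\mid x_i,\mathcal D_{-i})\}.
$$

As in (2), $d\le\mathbb E\hat p_{\rm loo}$.

**Theorem 3.** *For every $n$ and every design, the following hold.*

*(a) Let $\sigma_1,\dots,\sigma_n$ be the eigenvalues of the correlation matrix of the normal scores $\Phi^{-1}(U_i)$. Then*

$$
\sum_k(\sqrt{\sigma_k}-1)^2\le\sum_i\mathbb E\{\Phi^{-1}(U_i)-\Phi^{-1}(V_i)\}^2\le2d .
$$

*(b) For $g\in C^2[0,1]$,*

$$
\mathbb E\big|\mathbb U_n[g]-\mathbb M_n[g]\big|\le\big(\|g'\|_\infty+\tfrac14\|g''\|_\infty\big)\frac d{\sqrt n}.
$$

By (a), at most $2d/\varepsilon^2$ of the numbers $\sqrt{\sigma_k}$ differ from 1 by $\varepsilon$ or more. This is a finite-sample form of the claim that the dependence has low rank. Section 6 shows that the constant 2 in (a) and the order $d/\sqrt n$ in (b) are optimal.

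### 3.2 At a fixed parameter and under misspecification

Suppose that $\sum_{k\ge k_0}\sqrt{I_{2^k}}<\infty$ for some $k_0$, which holds if $\mathbb E\hat p_{\rm loo}=O(n/\log^3n)$. Sum (3) over $N=2^k$ and apply Tonelli's theorem. It follows that, for $\pi$-almost every $\theta_0$, $\mathbb E_{\theta_0}\|\mathbb U_n-\mathbb M_n\|^2\to0$ along a set of density one.

There is also a bound that assumes nothing about how the data arose. Let $s_i^2$ be the variance of $F(y_i\mid x_i,\theta)$ under the $i$th LOO posterior. For every data set at which the posteriors are defined, and every $g\in C^2[0,1]$,

$$
\big|\mathbb U_n[g]-\mathbb M_n[g]\big|\le\frac1{\sqrt n}\sum_i\Big\{\|g'\|_\infty\,s_i\sqrt{\exp(\hat p_i)-1}+\tfrac12\|g''\|_\infty s_i^2\Big\}. \tag{6}
$$

The right side is $O(n^{-1/2})$ whenever $\sum_is_i^2$ and $\sum_i\{\exp(\hat p_i)-1\}$ stay bounded, whether or not the model is correct.

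## 4 Uniformity tests under LOO-PIT dependence

Conditional expectation reduces variability, so Theorem 2 bounds the LOO-PIT process by the process of an independent sample. Let $\mathbb B$ be a Brownian bridge.

**Corollary 2.** *Assume finite complexity. For every convex Lipschitz $T:H\to\mathbb R$,*

$$
\limsup_{n\in\mathcal N}\mathbb E\,T(\mathbb U_n)\le\mathbb E\,T(\mathbb B).
$$

*Suppose $\Pr\{T(\mathbb B)>q_\alpha\}=\alpha\in(0,1)$, and put $c_\alpha=\mathbb E[T(\mathbb B)\mid T(\mathbb B)>q_\alpha]$. Then*

$$
\limsup_{n\in\mathcal N}\Pr\{T(\mathbb U_n)\ge c_\alpha\}\le\alpha .
$$

The corollary applies to the square roots of the Anderson–Darling, Cramér–von Mises and Watson statistics. Replacing the usual critical value $q_\alpha$ by the tail mean $c_\alpha$ gives one critical value for all models of finite complexity. We do not claim that $q_\alpha$ itself is always conservative.

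## 5 Related methods and results

### 5.1 Empirical processes with estimated parameters

In regular models of fixed dimension, the loss of variance in (5) is the Bayesian counterpart of a theorem of Durbin (1973). For linear models of growing dimension, Chen and Lockhart (2001) obtained the classical limit of the residual empirical process when $p^3\log^2p/n\to0$. Mammen (1996) showed that the bias of the residual ECDF can dominate its fluctuations when $p^2/n\to\infty$. Those results concern in-sample residuals at a fixed parameter. Theorem 2 concerns LOO-PIT values under the joint law, and needs only $d_n/n\to0$.

### 5.2 Stability of cross-validation

Comparing leave-one-out with leave-two-out fits to cancel first-order terms is standard (Kale et al., 2011; Bayle et al., 2020; Lei, 2025). That literature assumes a stable loss and centres each term at its conditional risk. The indicators in an ECDF are discontinuous, and the sign in Theorem 1 and the posterior mean in Theorem 2 come from the Bayesian structure.

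Averaging over the amount of conditioning, so that mutual informations telescope, is the idea of the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). The quantity $I_n$ is the minimum excess log risk of Xu and Raginsky (2022), and its decay in (2) is a standard martingale fact.

### 5.3 Sampled posterior checks

The check of Johnson (2007), which Covington and Miller (2025) aggregate over draws, evaluates $\mathbb V_n$ at a posterior draw. By Theorem 2, the LOO-PIT ECDF is asymptotically the posterior average of these sampled ECDFs. The step from a posterior mean to a convex-order bound follows Meng (1994); see also Rubin-Delanchy and Lawson (2014).

## 6 Examples

### 6.1 A normal mean

Let $Y_i\sim N(\theta,1)$, $\theta\sim N(0,\tau^2)$ and $\rho=1/(n-1+\tau^{-2})$. Gaussian conditioning shows that the normal scores of $(W_1,W_2)$ are jointly normal with correlation $\rho$, and those of $(U_1,U_2)$ with correlation $-\rho$. Hence

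$$
\mathrm{Cov}(U_1,U_2)=-\frac{\arcsin(\rho/2)}{2\pi}\sim-\frac1{4\pi n},\qquad I_n=\tfrac12\log(1+\rho),\qquad J_n=-\tfrac12\log(1-\rho^2).
$$

This agrees with (5), since $\bar f^2=1/(4\pi)$.

With $z=\Phi^{-1}(t)$, the integrand in Theorem 1(b) is $\rho^2z^2\Phi'(z)^2+o(\rho^2)$. By Fatou's lemma, the order $J_n$ of the remainder is attained.

The eigenvalues in Theorem 3(a) are $1-(n-1)\rho$, once, and $1+\rho$, with multiplicity $n-1$. Both $\sum_k(\sqrt{\sigma_k}-1)^2$ and $2d_n$ tend to 1, so the constant 2 is optimal.

### 6.2 A fixed design at the threshold

For $2\le m\le n$, give $\theta\in\{-1,1\}^m$ the prior $2^{-m}(1+\frac12\prod_i\theta_i)$. Let $Y_i$ be uniform on $(\theta_i,\theta_i+1)$ for $i\le m$, and on $(0,1)$ otherwise. The data reveal $\theta$, so $\mathbb M_n=\mathbb V_n$. Also $d$ is $m$ times the entropy of a Bernoulli$(1/4)$ variable. Put

$$
g_0(u)=(u-\tfrac12)^2-\tfrac1{12}.
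$$

Given $\theta$, the $U_i$ are independent. For $i\le m$ there are two cases.

- If $\prod_j\theta_j=-1$, which has probability $1/4$, then $U_i$ is uniform on $(0,\frac14)$ or $(\frac34,1)$, and $g_0(U_i)$ has mean $1/16$.
- Otherwise $U_i$ is uniform on $(0,\frac34)$ or $(\frac14,1)$, and $g_0(U_i)$ has mean $-1/48$.

Therefore $\mathbb E|\mathbb U_n[g_0]-\mathbb M_n[g_0]|\ge m/(32\sqrt n)\ge d/(32\sqrt n)$. If $d/\sqrt n\to\infty$, then $|\mathbb U_n[g_0]|\to\infty$ in probability. For fixed designs, $d=o(\sqrt n)$ is thus the sharp condition in Theorem 3(b).

### 6.3 Sharpness of the main theorem

**Theorem 4.** *In the setting of Section 2, the following hold.*

*(a) There is $c>0$ such that, for each $N$ and $\tau\in(0,1]$, some model has $I_N\le\tau^2$ and $\mathbb E\|\mathbb U_n-\mathbb M_n\|^2\ge c\tau$ for all $n\le2N$.*

*(b) There are a model with $I_1<\infty$ and $\mathbb E\hat p_{\rm loo}=o(n)$, and integers $N_k\to\infty$, such that $\int\mathbb U_n(t)^2dt\to\infty$ in probability along the blocks $N_k\le n\le N_k(1+\log^{-3}N_k)$.*

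*(c) There is a model of infinite complexity with $\mathbb E\|\mathbb U_n\|^2\to\infty$.*

Part (a) shows that the square root in (3) is optimal. In (b), the Anderson–Darling, Cramér–von Mises and Kolmogorov–Smirnov tests reject the true model with probability tending to one along the blocks. A small value of $\hat p_{\rm loo}/n$ therefore does not by itself make the dependence negligible at a given $n$.

## 7 Conclusion

For every model of finite complexity and almost all sample sizes, the LOO-PIT process is asymptotically the posterior mean of the ideal PIT process. Its variance falls short of the independent case by the expected posterior variance of that process.

The sign and testing results hold under the joint law and are not claimed at each fixed parameter value. The supremum norm is not continuous on $H$, so Corollary 2 does not cover the Kolmogorov–Smirnov statistic or simultaneous ECDF bands. We do not know whether Theorem 2 holds in that norm.

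## Appendix A. Proofs

### A.1 Properties of the effective number of parameters

Let $L_i(\theta)=p(Y_i\mid X_i,\theta)/p(Y_i\mid X_i,\mathcal D_{-i})$. This is the density of the full posterior with respect to the $i$th LOO posterior. We have $I_n=\mathbb E\log L_i(\theta)$ and $\mathbb E[L_i(\theta)\mid\mathcal D_n]=\exp(\hat p_i)$. Jensen's inequality gives $d_n\le\mathbb E\hat p_{\rm loo}$. The same argument applies to fixed designs.

Take a fresh covariate $X_0$, and put $h_m=p(\cdot\mid X_0,\mathcal D_m)$ and $h_\infty=p(\cdot\mid X_0,\theta)$. Since $h_m=\mathbb E[h_\infty\mid X_0,\mathcal D_m]$, the chain rule gives

$$
I_N=I_{m+1}+\mathbb E\,\mathrm{KL}(h_m\|h_{N-1}),\qquad m\ge N.
$$

The case $m=N$ is the identity in (2).

By the strong law, the infinite sample determines the law of $Z_1$ given $\theta$, and hence determines $h_\infty$. Martingale convergence gives $h_m\to h_\infty$ in $L^1$. If $I_N<\infty$, lower semicontinuity of KL and Fatou's lemma give $I_N\ge\lim_mI_m+I_N$. Thus $I_m\to0$.

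### A.2 Two lemmas

Put $\psi(t)=\arcsin\sqrt t$, and write $|\cdot|$ for the Lebesgue measure of a set.

**Lemma 1.** *Let $F,G$ be continuous CDFs with $K=\mathrm{KL}(F\|G)<\infty$. Let $Y\sim F$, and let $S$ be the interval between $F(Y)$ and $G(Y)$. Then $|S|\le\sqrt{K/2}$ and $|\psi(S)|\le\sqrt K$. For every Borel set $B\subset(0,1)$,*

$$
\mathbb E\lambda(S\cap B)\le7\sqrt K\,|\psi(B)|+20K .
$$

*Proof.* The first bound is Pinsker's inequality. For Bernoulli laws with means $u$ and $w$, Jensen's inequality gives

$$
\mathrm{KL}\ge-2\log\big\{\sqrt{uw}+\sqrt{(1-u)(1-w)}\big\}=-2\log\cos\{\psi(u)-\psi(w)\}\ge\{\psi(u)-\psi(w)\}^2 .
$$

With data processing, this proves the second bound.

Let $A$ be the CDF of $G(Y)$ and $a$ its density. Data processing gives $\int a\log a\le K$, so $|\psi(A(t))-\psi(t)|\le\sqrt K$. The events $\{F(Y)\le t\}$ and $\{G(Y)\le t\}$ are nested. Writing $v=t(1-t)$ and expanding $\sin^2$ about $\psi(t)$, we get

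$$
\Pr(t\in S)=|A(t)-t|\le2\sqrt{vK}+K.
$$

Put $\varepsilon=\min(K,\frac12)$. On $(\varepsilon,1-\varepsilon)$ we have $K\le2v$, so $|A(t)-t|\le3.5\sqrt{vK}$. Since $d\psi=dt/(2\sqrt v)$, this range contributes at most $7\sqrt K|\psi(B)|$.

For the lower tail, Fubini's theorem gives

$$
\int_0^\varepsilon|A(t)-t|\,\lambda(dt)\le2\varepsilon+2\int_0^\varepsilon a(u)\log(\varepsilon/u)\,du .
$$

Apply the inequality $as\le(a\log a-a+1)+(\exp s-1)$ with $s=\frac12\log(\varepsilon/u)$. It bounds the last integral by $2K+2\varepsilon$. The lower tail therefore contributes at most $10K$, and the upper tail is symmetric. ∎

**Lemma 2.** *Let $\xi_1,\xi_2$ be square-integrable functions of $\mathcal D_n$ with values in a separable Hilbert space, and suppose $\mathbb E[\xi_i\mid\mathcal D_{-i}]=0$. Let $\xi_i'=h(Z_i,\mathcal D_{-12})$ be square-integrable, with the same $h$ for $i=1,2$. Then*

$$
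\mathbb E\langle\xi_1,\xi_2\rangle=-\mathbb E\big\|\mathbb E[\xi_1'\mid\theta,\mathcal D_{-12}]\big\|^2+\mathbb E\langle\xi_1-\xi_1',\xi_2-\xi_2'\rangle .
$$

*Proof.* Since $\xi_2'$ is a function of $\mathcal D_{-1}$, we have $\mathbb E\langle\xi_1,\xi_2'\rangle=0$. Likewise $\mathbb E\langle\xi_1',\xi_2\rangle=0$. The last term of the display therefore equals $\mathbb E\langle\xi_1,\xi_2\rangle+\mathbb E\langle\xi_1',\xi_2'\rangle$. Finally, $\xi_1'$ and $\xi_2'$ are i.i.d. given $(\theta,\mathcal D_{-12})$. ∎

### A.3 Proof of Theorem 1

Let $S_1$ be the interval between $U_1$ and $W_1$, and let

$$
K_1=\mathrm{KL}\{p(\cdot\mid X_1,\mathcal D_{-1})\,\|\,p(\cdot\mid X_1,\mathcal D_{-12})\},
$$

so that $\mathbb EK_1=J_n$. Define $S_2$ and $K_2$ symmetrically. Given $(X_1,\mathcal D_{-1})$, Lemma 1 applies to $S_1$ with $K=K_1$.

For (a), apply Lemma 2 with $\xi_i=g(U_i)$ and $\xi_i'=g(W_i)$. By Cauchy–Schwarz, the remainder is at most $L^2\mathbb E|S_1|^2\le L^2J_n/2$ in absolute value.

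For (b), apply Lemma 2 to $e(U_i)(t)$ and $e(W_i)(t)$ for each $t$. The integrand in (b) is then at most $\Pr(t\in S_1\cap S_2)$. It remains to prove that

$$
\mathbb E\lambda(S_1\cap S_2)\le68J_n. \tag{7}
$$

On the event $|\psi(S_2)|\le|\psi(S_1)|$, the interval $S_2$ lies in

$$
B_1=\{t:|\psi(t)-\psi(W_2)|\le\sqrt{K_1}\}.
$$

This set is determined by $(X_1,\mathcal D_{-1})$, and $|\psi(B_1)|\le2\sqrt{K_1}$. Lemma 1 gives $\mathbb E\lambda(S_1\cap B_1)\le34J_n$. The opposite event is handled symmetrically, which proves (7).

The last assertion follows from $\mathbb E\|\mathbb U_n\|^2=1+(n-1)\mathbb E\langle e(U_1),e(U_2)\rangle$. ∎

### A.4 Proof of the bounds in Theorem 2

**Stable functions.** Let $g$ be a square-integrable, mean-zero function on $(0,1)$ with values in a separable Hilbert space. Call $g$ *$\Lambda$-stable* if, in the setting of Lemma 1, it always holds that

$$
\mathbb E\|g(F(Y))-g(G(Y))\|^2\le\Lambda K.
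$$

We claim that such a function satisfies

$$
\frac1N\sum_{n=N+1}^{2N}\mathbb E\|\mathbb U_n[g]-\mathbb M_n[g]\|^2\le9\Lambda I_N. \tag{8}
$$

Put

$$
\xi_i=g(U_i)-\mathbb E[g(V_i)\mid\mathcal D_n],\qquad \xi_i'=g(W_i)-\mathbb E[g(V_i)\mid Z_i,\mathcal D_{-12}],
$$

and $r_n=\mathbb E\|g(V_1)-\mathbb E[g(V_1)\mid\mathcal D_n]\|^2$. Both $U_i$ and $V_i$ are uniform and independent of $\mathcal D_{-i}$, so $\mathbb E[\xi_i\mid\mathcal D_{-i}]=0$.

Orthogonality, and stability applied given $(\theta,X_1,\mathcal D_{-1})$, give

$$
\mathbb E\|\xi_1\|^2+r_n=\mathbb E\|g(U_1)-g(V_1)\|^2\le\Lambda I_n .
$$

Next, $\mathbb E[g(V_1)\mid\mathcal D_n]-\mathbb E[g(V_1)\mid\mathcal D_{-2}]$ is a martingale increment with mean square $r_{n-1}-r_n$. Stability applied given $(X_1,\mathcal D_{-1})$ then yields

$$
\mathbb E\|\xi_1-\xi_1'\|^2\le2\Lambda J_n+2(r_{n-1}-r_n).
$$

By Lemma 2 and Cauchy–Schwarz, the same quantity bounds $\mathbb E\langle\xi_1,\xi_2\rangle$ from above. Hence

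$$
\mathbb E\|\mathbb U_n[g]-\mathbb M_n[g]\|^2\le\Lambda I_n+2(n-1)\{\Lambda(I_{n-1}-I_n)+(r_{n-1}-r_n)\}.
$$

Both differences are nonnegative and telescope. Using $n-1\le2N$ and $r_N\le\Lambda I_N$ gives (8).

A real $L$-Lipschitz function is $L^2/2$-stable by Lemma 1. This proves the second bound of the theorem.

**A projection of the ECDF.** Fix an integer $k\ge3$ and put $\eta=\pi/(2k)$. Split $(0,1)$ into $k$ cells of $\psi$-length $\eta$. Let $P$ be the orthogonal projection of $H$ onto the span of the indicators of the $k-2$ interior cells, and let $Q=\mathrm{Id}-P$.

In the coordinate $\psi$,

$$
dt=\sin(2\psi)\,d\psi,\qquad d\lambda=\frac{4\,d\psi}{\sin(2\psi)}.
$$

By concavity, $\sin(2\psi)$ varies by a factor of at most 2 on each interior cell $c$. So $|c|\lambda(c)\le8\eta^2$. In the setting of Lemma 1, we also get $\lambda(S\cap c)/\lambda(c)\le2\sqrt K/\eta$. Therefore

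$$
\|Pe(F(Y))-Pe(G(Y))\|^2=\sum_c\frac{\lambda(S\cap c)^2}{\lambda(c)}\le\lambda(S)\min\Big(1,\frac{2\sqrt K}\eta\Big).
$$

Lemma 1 with $B=(0,1)$ now shows that $Pe$ is $\Lambda$-stable with $\Lambda=14k+20$.

**The residual.** The two end cells contribute $2\sin^2\eta\le2\eta^2$ to $\mathbb E\|Qe(V_1)\|^2$. On an interior cell $c$, $Qe(V_1)$ is the centred version of $Q\,\mathbb I(V_1\le\cdot)$. The latter vanishes on $c$ unless $V_1\in c$, and its squared norm on $c$ is at most $\lambda(c)/4$. So the cell contributes at most $|c|\lambda(c)/4\le2\eta^2$. In total, $\mathbb E\|Qe(V_1)\|^2\le2k\eta^2\le5/k$, and Jensen's inequality gives

$$
\mathbb E\|Q\mathbb M_n\|^2\le5/k. \tag{9}
$$

Put $\Delta_i=e(U_i)-e(W_i)$. Lemma 2, the bound (7) and the stability of $Pe$ give

$$
\mathbb E\langle Qe(U_1),Qe(U_2)\rangle\le\mathbb E\langle\Delta_1,\Delta_2\rangle-\mathbb E\langle P\Delta_1,P\Delta_2\rangle\le(68+\Lambda)J_n .
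$$

Consequently,

$$
\mathbb E\|Q\mathbb U_n\|^2\le5/k+(68+\Lambda)(n-1)J_n. \tag{10}
$$

**Combining the bounds.** We have

$$
\|\mathbb U_n-\mathbb M_n\|^2\le\|P(\mathbb U_n-\mathbb M_n)\|^2+2\|Q\mathbb U_n\|^2+2\|Q\mathbb M_n\|^2 .
$$

Average over $N<n\le2N$, and use (8) with $g=Pe$, together with (9), (10) and (2). The left side of (3) is at most

$$
(182k+532)I_N+20/k.
$$

Taking $k=\max(3,\lceil I_N^{-1/2}\rceil)$ proves (3). If $I_N=0$, let $k\to\infty$.

Under finite complexity, $I_N\to0$ by (2). The Cesàro means of the nonnegative sequence $\mathbb E\|\mathbb U_n-\mathbb M_n\|^2$ then tend to zero, so the sequence tends to zero along a set of density one. The claim about all large $n$ is proved in Appendix A.6. ∎

### A.5 Proofs of Theorem 3 and inequality (6)

**Part (a).** Put $\zeta_i=\Phi^{-1}(U_i)$ and $\zeta_i'=\Phi^{-1}(V_i)$, and condition on $(\theta,\mathcal D_{-i})$. Then $\zeta_i'$ is standard normal, and both scores are nondecreasing functions of $Y_i$. Their mean squared difference is therefore the squared Wasserstein-2 distance between their conditional laws.

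Talagrand (1996) proved that the squared Wasserstein-2 distance from any law $\mu$ to $N(0,1)$ is at most $2\,\mathrm{KL}\{\mu\|N(0,1)\}$. By data processing, the divergence here is at most $\mathrm{KL}\{p(\cdot\mid x_i,\theta)\|p(\cdot\mid x_i,\mathcal D_{-i})\}$. Summing over $i$ gives $\mathbb E|\zeta-\zeta'|^2\le2d$.

The eigenvalue bound is that of Gelbrich (1990), and the argument is short. Let $\Sigma=\mathbb E\zeta\zeta^\top$ and $\Gamma=\mathbb E\zeta\zeta'^\top$. Then $\Sigma-\Gamma\Gamma^\top=\mathrm{Cov}(\zeta-\Gamma\zeta')$ is positive semidefinite, so $\mathrm{tr}\,\Gamma\le\mathrm{tr}\,\Sigma^{1/2}$. Hence

$$
\mathbb E|\zeta-\zeta'|^2\ge\mathrm{tr}\,\Sigma+n-2\,\mathrm{tr}\,\Sigma^{1/2}=\sum_k(\sqrt{\sigma_k}-1)^2.
$$

**Part (b).** Let $\mathbb E_{-i}$ denote integration over $\theta$ under the $i$th LOO posterior. Since $\mathbb E_{-i}V_i=U_i$,

$$
\mathbb E[V_i-U_i\mid\mathcal D_n]=\mathbb E_{-i}[(V_i-U_i)(L_i-1)].
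$$

Let $\delta_i$ be the total variation distance between $p(\cdot\mid x_i,\theta)$ and $p(\cdot\mid x_i,\mathcal D_{-i})$. Then $|V_i-U_i|\le\delta_i$, and $|L_i-1|$ integrates to $2\delta_i$ against $p(\cdot\mid x_i,\mathcal D_{-i})$. The display therefore has mean absolute value at most $2\mathbb E\delta_i^2$. Taylor's theorem gives

$$
\mathbb E\big|\mathbb E[g(V_i)\mid\mathcal D_n]-g(U_i)\big|\le\big(2\|g'\|_\infty+\tfrac12\|g''\|_\infty\big)\mathbb E\delta_i^2 .
$$

By Pinsker's inequality, $\sum_i\mathbb E\delta_i^2\le d/2$, which proves (b).

**Inequality (6).** Write

$$
\mathbb E[g(V_i)\mid\mathcal D_n]-g(U_i)=\mathrm{Cov}_{-i}\{g(V_i),L_i\}+\{\mathbb E_{-i}g(V_i)-g(U_i)\}.
$$

Since $\mathrm{Var}_{-i}L_i=\exp(\hat p_i)-1$, Cauchy–Schwarz bounds the first term by $\|g'\|_\infty s_i\sqrt{\exp(\hat p_i)-1}$. Taylor's theorem bounds the second by $\|g''\|_\infty s_i^2/2$. ∎

### A.6 Convergence for all large $n$, and the corollaries

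**The last claim of Theorem 2.** By (2), $(n-1)J_n=d_{n-1}-d_n+I_n$. Either hypothesis therefore implies

$$
d_n=o(\sqrt n),\qquad (1+d_n)(n-1)J_n\to0.
$$

First let $g$ be a polynomial, and put $\Delta=\mathbb U_n[g]-\mathbb M_n[g]$. Then

$$
\mathbb E\Delta^2=\mathbb E\{\mathbb U_n[g](\mathbb U_n[g]-\mathbb V_n[g])\}-\mathbb E\{\mathbb M_n[g]\Delta\}.
$$

Since $W_1$ is a function of $\mathcal D_{-2}$, the first term equals

$$
\mathbb E\big[g(U_1)\{g(U_1)-g(V_1)\}\big]+(n-1)\,\mathbb E\big[\{g(U_1)-g(W_1)\}\{g(U_2)-g(V_2)\}\big].
$$

By Lemma 1 this is $O(\sqrt{I_n}+(n-1)\sqrt{J_nI_n})$, which tends to zero.

For the second term, Theorem 3(b), applied given the covariates, shows that $\Delta\to0$ in $L^1$. Theorem 1(a) shows that $\Delta$ is bounded in $L^2$, so $\Delta\to0$ in $L^{4/3}$. As $\mathbb M_n[g]$ is bounded in $L^4$, the second term also tends to zero.

Now let $g$ be Lipschitz, and approximate it in $L^2(0,1)$ by a mean-zero polynomial $\tilde g$. By Theorem 1(a) and Jensen's inequality, the second moments of $\mathbb U_n[g-\tilde g]$ and $\mathbb M_n[g-\tilde g]$ are at most $\int(g-\tilde g)^2+o(1)$. So $\mathbb E(\mathbb U_n[g]-\mathbb M_n[g])^2\to0$.

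For fixed $k$, the function $Pe$ has finitely many Lipschitz coordinates. With (9) and (10), this gives $\limsup_n\mathbb E\|\mathbb U_n-\mathbb M_n\|^2\le20/k$. Let $k\to\infty$. ∎

**Corollary 1.** The identity $\mathbb U_n[g]=-\int g'(t)\mathbb U_n(t)\,dt$ shows that $\mathbb U_n[g]$ is a continuous linear functional of $\mathbb U_n$. Hence $\mathbb E\mathbb U_n[g]^2-\mathbb E\mathbb M_n[g]^2\to0$ along $\mathcal N$. Equation (4) follows from

$$
\mathbb E\mathbb U_n[g]^2=\int g^2+(n-1)\mathrm{Cov}\{g(U_1),g(U_2)\},\qquad \mathbb E\mathbb M_n[g]^2=\int g^2-\mathbb E\,\mathrm{Var}(\mathbb V_n[g]\mid\mathcal D_n).
$$

For (5), put $A_n(\theta)=n^{-1/2}\sum_i\{F(Y_i\mid X_i,\theta)-\frac12\}$, and let $\theta'$ be a posterior draw, independent of $\theta$ given the data. Then

$$
\mathbb E\,\mathrm{Var}\{A_n(\theta)\mid\mathcal D_n\}=\tfrac12\mathbb E\{A_n(\theta')-A_n(\theta)\}^2.
$$

Given $\theta=\theta_0$, the assumptions imply $\sqrt n(\theta'-\theta_0)\Rightarrow N(0,2\mathcal I^{-1}(\theta_0))$. The mean value theorem and the uniform law of large numbers give

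$$
A_n(\theta')-A_n(\theta_0)=\{\bar f(\theta_0)+o_P(1)\}^\top\sqrt n(\theta'-\theta_0).
$$

Under the joint law, both $A_n(\theta)$ and $A_n(\theta')$ are normalized sums of i.i.d. centred uniforms, so their fourth moments are bounded. The second moment of the difference therefore converges, which proves (5). ∎

**Corollary 2.** Along $\mathcal N$, Theorem 2 and Jensen's inequality give

$$
\mathbb ET(\mathbb U_n)=\mathbb ET(\mathbb M_n)+o(1)\le\mathbb ET(\mathbb V_n)+o(1).
$$

The central limit theorem in $H$, with $\mathbb E\|\mathbb V_n\|^2=1$, gives $\mathbb ET(\mathbb V_n)\to\mathbb ET(\mathbb B)$. For the second claim, apply the first to $(T-q_\alpha)_+$. Then use Markov's inequality and $\mathbb E\{T(\mathbb B)-q_\alpha\}_+=\alpha(c_\alpha-q_\alpha)$. ∎

### A.7 Proof of Theorem 4

**Part (a).** Let $X$ be uniform on a set of size $4N^2$. Let the values $\theta(x)$ be i.i.d. $N(0,\tau^2)$, and let $Y\sim N(\theta(X),1)$. Then $I_N\le I_1=\frac12\log(1+\tau^2)\le\tau^2$.

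For $n\le2N$, the covariates are distinct with probability at least $1/2$. Given distinct covariates, the variables $\xi_i=e(U_i)-\mathbb E[e(V_i)\mid\mathcal D_n]$ are i.i.d. and centred. The posterior of $\Phi^{-1}(V_i)$ is then normal with standard deviation $\tau/\sqrt{1+\tau^2}$.

In the coordinate $z=\Phi^{-1}(t)$, the density of $\lambda$ is $\Phi'/\{\Phi(1-\Phi)\}$, which is bounded away from zero. The posterior interquartile interval of $V_i$ thus has $\lambda$-measure at least a constant times $\tau$. On that interval $|\xi_i(t)|\ge1/4$, which proves (a).

**A building block.** The remaining parts use random polynomials, as in the secret sharing scheme of Shamir (1979). Fix a prime $p$, integers $2\le a\le b<p$, and $\rho\in(0,1)$. The covariate is uniform on the field $\mathbb F_p$.

The parameter consists of independent polynomials $Q_a,\dots,Q_b$ over $\mathbb F_p$. With probability $\rho$, $Q_l$ is drawn uniformly from the polynomials of degree less than $l$. Otherwise it is drawn uniformly from those of degree less than $l+1$. Given the covariate $x$, the response is uniform on the subinterval of $(0,1)$ whose leading base-$p$ digits are $Q_a(x),\dots,Q_b(x)$. The prior predictive is uniform, so $I_1=(b-a+1)\log p$.

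Suppose there are $r$ observations with distinct covariates, where $a<r\le b+1$, and leave one out. The posterior factorizes over the polynomials, and the digits of the omitted response behave as follows.

- Digits with $l\le r-2$ are determined by interpolation.
- Digits with $l\ge r$ are independent and uniform.
- For $l=r-1$, the $r-1$ observed values are i.i.d. uniform under both branches of the prior. The omitted digit therefore equals the interpolated value with probability $\rho$, and is drawn uniformly otherwise.

Let $E$ be the event that $Q_{r-1}$ was drawn from the first branch, so that $\Pr(E)=\rho$. On $E$, every interpolation is correct, and

$$
U_i=(1-\rho)\frac{A_i}p+\Big(\rho+\frac{1-\rho}p\Big)T_i .
$$

Here $A_i=Q_{r-1}(x_i)\in\{0,\dots,p-1\}$, and $T_i$ is the number formed by all later digits of $Y_i$. Given $E$, the $A_i$ are uniform and pairwise independent. The $T_i$ are i.i.d. uniform on $(0,1)$ and independent of the $A_i$. So, given $E$, the $U_i$ are pairwise independent with mean $1/2$. Computing their variance gives

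$$
\mathbb E[g_0(U_i)\mid E]=-\tfrac16\rho(1-\rho)(1-1/p). \tag{11}
$$

We combine countably many such blocks, with independent parameters. The covariate now also records the block, and selects block $k\ge1$ with probability $w_k$. With the remaining probability it selects block 0, in which $Y$ is uniform on $(0,1)$. Each LOO-PIT value depends only on the observations in its own block.

**Part (b).** For block $k$, write $N=N_k$, $\ell=\log N$ and $m=\sqrt{N\ell}$, and take

$$
w_k=\frac mN,\qquad a=\lfloor m(1-\ell^{-3})\rfloor,\qquad b=\lceil m(1+2\ell^{-3})\rceil,\qquad \rho=1-\ell^{-1/4},
$$

with $p$ a prime in $[N^2,2N^2]$. This block contributes $w_k(b-a+1)\log p=O(1/\ell)$ to $I_1$. Choose the $N_k$ inductively, increasing so fast that the following hold:

- $\sum_kw_k<1$ and $\sum_k1/\log N_k<\infty$;
- $N_k\sum_{j>k}w_j\to0$;
- with probability at least $1-1/k$, every covariate value of blocks $1,\dots,k-1$ occurs at least twice among the first $N_k$ observations.

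Then $I_1<\infty$. In this model $p(\cdot\mid X_i,\mathcal D_n)=p(\cdot\mid X_i,\theta)$, so $\mathbb E\hat p_{\rm loo}=d_n$, which is $o(n)$ by (2).

Let $N\le n\le N(1+\ell^{-3})$. With probability tending to one, uniformly in such $n$, no observation comes from a block above $k$, and all observations from blocks below $k$ have $U_i=V_i$. The latter contribute $O_P(\sqrt n)$ to $\sum_ig_0(U_i)$.

The number $r$ of observations in block $k$ is binomial. Its mean lies in $[m,m(1+\ell^{-3})]$, and its standard deviation is $O(\sqrt m)=o(m\ell^{-3})$. So, with probability tending to one, $a<r\le b$. Their covariates are distinct with probability $1-O(m^2/p)\to1$, and $E$ has probability $\rho\to1$. By (11) and Chebyshev's inequality, block $k$ contributes

$$
-\{1+o_P(1)\}\,\frac{m\ell^{-1/4}}6=-\{1+o_P(1)\}\,\frac{\sqrt N\,\ell^{1/4}}6 .
$$

Thus $|\mathbb U_n[g_0]|\to\infty$ in probability. Since $\mathbb U_n[g_0]^2\le\int\mathbb U_n(t)^2dt$, part (b) follows.

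**Part (c).** For block $k$, take $w_k=1/\{k(k+1)\}$, $a=2$, $b=2^{k+1}$, $\rho=1/2$ and a prime $p>8^{k+1}$. Let $2^k\le n<2^{k+1}$. With probability tending to one, block $k$ has $r\ge nw_k/2$ observations, with distinct covariates.

Given all the covariates, the sums of $g_0(U_i)$ over different blocks are independent and centred. On the event just described, (11) shows that the sum over block $k$ has conditional second moment at least a constant times $r^2$. Hence $\mathbb E\mathbb U_n[g_0]^2\ge c\,n/k^4\to\infty$, and so $\mathbb E\|\mathbb U_n\|^2\to\infty$. Since $\mathbb E\|\mathbb M_n\|^2\le1$, Theorem 2 implies that the model has infinite complexity. ∎
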